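# Dimension reduction in ultra-high dimension: marginal screening is optimal below the recovery threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response depends on $k$ out of $p$ i.i.d. covariates, and $n$ observations are available. Let $I$ be the mutual information between the covariates and the response, and let $n^*=k\log(p/k)/I$. We prove that for $n\le(1-\varepsilon)n^*$, no procedure retains an asymptotically larger expected fraction of the relevant variables than marginal screening, whatever the size of the selected set. For $n\ge(1+\varepsilon)n^*$, almost all of the support can be recovered. This holds as soon as $k\to\infty$ and $k=o(p)$, in two families of models:

- Gaussian linear regression with equal coefficients, at any signal-to-noise ratio;
- all models with a bounded number of response values, a symmetric link, and $I$ bounded away from zero.

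In the linear model below the threshold, with $(\log p)^{1+\varepsilon}\le k\le p^{1-\varepsilon}$, we also compute, up to $o(1)$, the minimax probability that a set of prescribed size at most $p/2$ contains the whole support. Sure independence screening attains it. The proofs rest on a non-asymptotic inequality, valid for general regression models, which shows when relevant variables are nearly independent of the rest of the unlabelled data given the response.

## 1. Introduction

When a study measures far more variables than subjects, the analysis often begins by discarding most of them. The usual rule scores each variable by its association with the response and keeps the highest scores. This rule ignores joint effects, and it is generally presented as a concession to computation.

It is natural to ask what the concession costs. How many more relevant variables could one keep with unlimited computing time and full knowledge of the model? In the models studied here the answer is asymptotically none, up to the sample size at which the support itself can be estimated.

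### 1.1. Regression and dimension reduction

Let $X_1,\dots,X_p$ be independent with common law $\nu$. Given these covariates, the response $Y$ has density
$$f(y\mid X_{S_1},\dots,X_{S_k}),\tag{1.1}$$
where $S=(S_1,\dots,S_k)$ is an unknown tuple of distinct indices. We observe $n$ independent copies, gathered in a vector $\mathbf Y$ and a matrix $\mathbf X$ with columns $\mathbf X_j$. A screening procedure returns a set $\widehat M\subset\{1,\dots,p\}$ with $|\widehat M|\le p_0$. We consider two goals.

- **Power:** make the expectation of $|\widehat M\cap S|/k$ large.
- **Sure screening:** make the probability of $S\subset\widehat M$ large.

For the linear model, Fan and Lv [2] proposed sure independence screening (SIS), which ranks the variables by $|\langle\mathbf X_j,\mathbf Y\rangle|$. Marginal likelihood versions appear in [3].

### 1.2. Sparsity and ultra-high dimensionality

Following Verzelen [14], call a problem *ultra-high dimensional* when $k\log(p/k)\gg n$. Consider a standard Gaussian design with $p\ge k^3$, unit noise variance, and $k$ coefficients equal to $\rho/\sqrt k$. Proposition 6.7 of [14] shows that every set of size $p^\delta$ misses a relevant variable with probability at least $1/8$, even when $\rho^2$ is as large as $(p/k)^{Ck/n}$. The constants $C$ and $\delta$ are unspecified.

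This leaves three questions. Up to which signal strength does the obstruction persist? How many variables must really be kept? Which procedure should be used? We answer all three when $(\log p)^{1+\varepsilon}\le k\le p^{1-\varepsilon}$.

### 1.3. Minimax criteria

Procedures may be randomized and may use $f$, $\nu$ and $k$. We study
$$\mathcal P^*(p_0)=\sup_{|\widehat M|\le p_0}\inf_S\ \mathbb E_S\frac{|\widehat M\cap S|}{k},\qquad \mathcal S^*(p_0)=\sup_{|\widehat M|\le p_0}\inf_S\ \mathbb P_S(S\subset\widehat M).$$
Both lie in $[0,1]$, and we seek them up to an additive $o(1)$.

### 1.4. Our contribution and related work

The threshold $n^*$ is known from support recovery. Scarlett and Cevher [12] give general conditions for exact and partial recovery. Building on Gamarnik and Zadik [4], Reeves, Xu and Zadik [11] prove an all-or-nothing transition at $n^*$ in the linear model, for $k\le p^{1/2-\delta}$ and a large enough signal-to-noise ratio. Related transitions for other responses appear in [1, 8, 10]. The "nothing" statements say that a set of size of order $k$ contains a vanishing fraction of the support. Screening works with much larger sets, and there the data remain informative. Genovese et al. [5] compare marginal regression with the Lasso for variable selection.

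We determine the optimal performance in this "nothing" phase.

1. **Power.** Below $n^*$, the entire curve $p_0\mapsto\mathcal P^*(p_0)$ is asymptotically that of marginal screening (Theorem 3.1). This holds in the two families of models defined in Section 2, for all $k\to\infty$ with $k=o(p)$.
2. **Sure screening.** In the linear model we obtain an explicit formula for $\mathcal S^*(p_0)$, attained by SIS (Theorem 3.2). In our range of $k$, in ultra-high dimension, the constants of [14] can be replaced by any $C<2$ and any $\delta<1$, and the failure probability tends to one.
3. **Decoupling.** Both results follow from an inequality for the general model (1.1) (Theorem 4.1). It also gives optimal power for block-dependent covariates and, in ultra-high dimension, for unequal coefficients of comparable size.

To our knowledge these optimality results are new. The recovery statements above $n^*$ follow the lines of [11, 12] and are included to show that the threshold is sharp.

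The proof of Theorem 4.1 uses two existing ideas. One is the soft covering bound of information theory [6, 13]. The other is pinning, which reveals a small batch of hidden variables [9]. Together they control individual variables without requiring the whole data set to be close to pure noise. This is what allows $k\gg\sqrt p$.

### 1.5. Organization of the paper

Section 2 fixes the notation and Section 3 states the main results. The decoupling inequality and two extensions are in Section 4, followed by a discussion in Section 5. Section 6 proves the impossibility bounds and Section 7 analyzes the procedures. Section 8 contains the information inequalities used in both.

## 2. Notations and preliminaries

Write $[k]=\{1,\dots,k\}$ and $U_i=\mathbf X_{S_i}$. A *null column* has law $\nu^{\otimes n}$ and is independent of everything else.

For $A\subset[k]$, let $f_A$ be obtained from $f$ by integrating out the arguments outside $A$. Set
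$$L_A=\prod_{t=1}^n\frac{f_A(Y_t\mid U_{A,t})}{f_\emptyset(Y_t)},\qquad I_A=\frac1n\,\mathbb E\log L_A,\qquad \Psi_A=I_A-\sum_{i\in A}I_{\{i\}}.$$
Thus $L_A$ is the conditional density of $U_A$ given $\mathbf Y$, relative to null columns. We assume that $I=I_{[k]}$ is finite. We write $L_i(u)$ for $L_{\{i\}}$ with $U_i$ replaced by a column $u$.

We consider two families of models.

- **(L)** $\nu=\mathcal N(0,1)$ and $Y=\frac{\rho}{\sqrt k}\sum_iX_{S_i}+\epsilon$, with $\epsilon\sim\mathcal N(0,1)$ and $\rho>0$. Here $I=\frac12\log(1+\rho^2)$, and we put $h^2=\rho^2/(1+\rho^2)\le 2I$.
- **(F)** $Y$ takes at most $m_0$ values, $f$ is symmetric in its $k$ covariates, and $I\ge1/m_0$. The constant $m_0$ is fixed, and $\nu$ and $f$ are otherwise arbitrary.

All other parameters, including $\nu$, $f$ and $\rho$, may vary with $p$. Throughout, $\varepsilon\in(0,1)$ is fixed and
$$n^*=\frac{k\log(p/k)}{I}.$$
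The variable $\zeta$ is standard normal, $\Phi$ is its distribution function, and $\bar\Phi=1-\Phi$. We write TV and KL for total variation distance and Kullback divergence. The positive constants $c,C$ may depend on fixed parameters and may change between occurrences.

## 3. Main results

### 3.1. Power

#### 3.1.1. Definitions

In (L) and (F), the functions $L_i(\cdot)$ do not depend on $i$. Let $P_j$ be the p-value of $L_1(\mathbf X_j)$ under the hypothesis that $\mathbf X_j$ is null. It is computed given $\mathbf Y$, and randomized so that it is exactly uniform for a null column. *Marginal screening* keeps the $p_0$ smallest p-values. Put
$$\beta(q)=\mathbb P(P_{S_1}\le q).$$
This is the power of the Neyman–Pearson test that sees only $\mathbf Y$ and one column. The function $\beta$ is concave and $\beta(0)=0$.

#### 3.1.2. Results

**Theorem 3.1.** *Consider models in (L) or (F) with $k\to\infty$ and $p/k\to\infty$.*

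1. *Assume that $n\le(1-\varepsilon)n^*$. Uniformly in $1\le p_0\le p$,*
$$\mathcal P^*(p_0)=\beta(p_0/p)+o(1),$$
*and marginal screening attains this value. The value tends to zero if $p_0=O(k)$.*
2. *If $n\ge(1+\varepsilon)n^*$, then $\mathcal P^*(k)\to1$.*

**Remark 3.1 [Binary responses].** A binary response has $I\le\log2$. Hence marginal screening is optimal whenever $n\le(1-\varepsilon)k\log_2(p/k)$, for every link in (F). This includes noiseless links and links with interactions of any order.

### 3.2. Sure screening

#### 3.2.1. Definitions

We now work in (L). We also consider its *signed* version, in which the non-zero coefficients are $\pm\rho/\sqrt k$ and the infimum in $\mathcal S^*$ also runs over the signs. Let $\tau(z)=z$ in the unsigned model and $\tau(z)=|z|$ in the signed one. SIS keeps the $p_0$ largest scores
$$T_j=\tau(Z_j),\qquad Z_j=\langle\mathbf X_j,\mathbf Y\rangle/\|\mathbf Y\|.$$
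It uses neither $k$ nor $\rho$ nor the noise variance. Define $\mu$, $t$ and $\lambda^*$ by
$$\mu^2=\frac nk\,\frac{\rho^2}{1+\rho^2},\qquad \mathbb P(\tau(\zeta)>t)=\frac{p_0}{p},\qquad \lambda^*=k\,\mathbb P(\tau(\mu+\zeta)\le t).$$

#### 3.2.2. Results

**Theorem 3.2.** *Consider (L), signed or unsigned, with $p\to\infty$ and $(\log p)^{1+\varepsilon}\le k\le p^{1-\varepsilon}$.*

1. *Assume that $n\le(1-\varepsilon)n^*$. Uniformly in $1\le p_0\le p/2$,*
$$\mathcal S^*(p_0)=e^{-\lambda^*}+o(1),$$
*and SIS attains this value.*
2. *If $n\ge(1+\varepsilon)n^*$ and $\rho\to\infty$, then $\mathcal S^*(k)\to1$.*

**Remark 3.2 [Size of the selected set].** Under the assumptions of part 1, the smallest $p_0$ that reaches a fixed success probability in $(0,1)$ satisfies
$$\log(p/p_0)=\tfrac12\big(\mu-\sqrt{2\log k}\big)_+^2+o(\log p).$$
If moreover $n\le(2-\varepsilon)k\log k$, then any procedure that discards half of the variables loses a relevant one with probability tending to one, for some support.

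**Remark 3.3 [Ultra-high dimension].** Suppose that $k\log(p/k)/n\to\infty$.

- If $1+\rho^2\le(p/k)^{2(1-\varepsilon)k/n}$, one must keep $p^{1-o(1)}$ variables. Since $\mu^2\le n/k$ for every $\rho$, the benefit of a stronger signal saturates.
- If $1+\rho^2\ge(p/k)^{2(1+\varepsilon)k/n}$, keeping $k$ variables suffices.

## 4. A decoupling inequality

### 4.1. General models

Put the uniform prior on $S$, and let $N=\lfloor p/k\rfloor\ge2$. The data can then be generated in three steps.

1. Draw $(\mathbf Y,U_1,\dots,U_k)$.
2. For each $i$, form a list $\mathcal L_i$ of $N$ columns. It contains $U_i$ at an independent uniform position $J_i$, and null columns elsewhere.
3. Add $p-kN$ null columns and shuffle all $p$ columns.

For $G\subset[k]$, draw $\widetilde U_i$, $i\in G$, from the law of $U_i$ given $\mathbf Y$. These draws are independent of one another and of everything else, given $\mathbf Y$. Define
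$$\Delta_G=\mathrm{TV}\big((\mathbf Y,\mathcal L_{G^c},U_G),\ (\mathbf Y,\mathcal L_{G^c},\widetilde U_G)\big).$$
When $\Delta_G$ is small, the columns $U_G$ cannot be distinguished from artificial columns that merely have the right marginal association with $\mathbf Y$.

**Theorem 4.1.** *Consider any model (1.1). Let $a\le k$ be a positive multiple of an integer $m\ge 1$, and let $s\in(0,1]$ and $\gamma>0$. Assume that for all disjoint $A,B\subset[k]$ with $|A|\le a$,*
$$\mathbb E\,(L_{A\cup B}/L_A)^s\le(\gamma N^s)^{|B|}.\tag{4.1}$$
*Let $\Psi=\max_{|A|=a}\Psi_A$. The average of $\Delta_G$ over the sets of size $m$ is at most*
$$\Big[\frac ma\Big(n\Psi+\frac{2k\gamma}{s}\Big)\Big]^{1/2}+2m\gamma.\tag{4.2}$$

### 4.2. Dependent covariates

**Proposition 4.2.** *Suppose that the covariates form independent blocks of size $d$, with $\log d=o(\log(p/k))$. Each covariate has law $\nu$, and the dependence within blocks is arbitrary. Restrict $S$ to supports with at most one element per block. Then part 1 of Theorem 3.1 remains valid.*

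### 4.3. Unequal coefficients

**Proposition 4.3.** *In (L), replace the coefficients by $\pm\theta_1,\dots,\pm\theta_k$, with unknown signs. Assume that $\sum_i\theta_i^2=\rho^2$ and that $K^{-1}\le\theta_i\sqrt k/\rho\le K$ for a fixed $K$. Assume also that $k\to\infty$, $p/k\to\infty$, and*
$$n\le(1-\varepsilon)n^*,\qquad n=o(k\log(p/k)),\qquad n=o(k^2).$$
*Let $2\bar\Phi(t)=p_0/p$ and $\mu_i=\theta_i\sqrt{n/(1+\rho^2)}$. Uniformly in $p_0$,*
$$\mathcal P^*(p_0)=\frac1k\sum_{i=1}^k\mathbb P(|\mu_i+\zeta|>t)+o(1),$$
*and SIS with scores $|Z_j|$ attains this value.*

## 5. Discussion

In (L) and (F), joint modelling brings no asymptotic gain in power until the sample size reaches $n^*$. Below that size, exhaustive search does no better than one pass over the columns, even when the link is known.

Some balance between the relevant variables is needed. If a few coefficients dominate, one can find those variables and regress them out, which improves the scores of the others. Condition (4.1) excludes this situation.

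Several cases are not covered: bounded $k$, the window $n=(1+o(1))n^*$, and long-range dependence between covariates. The sure screening formula is proved only for the independent Gaussian design with equal magnitudes. Above $n^*$ our procedures use exhaustive search, and we make no claim about polynomial-time methods there.

## 6. Proofs of the impossibility bounds

### 6.1. Proof of Theorem 4.1

Fix $A$ with $|A|=a$, and a partition of $A$ into sets $G$ of size $m$.

**Step 1: information about a batch.** Given $(\mathbf Y,U_A)$, let $Z_A$ be the density of $\mathcal L_{A^c}$ relative to null columns. It is the average of $L_{[k]}/L_A$ over all ways of picking one column from each of these lists.

Condition on $\mathbf Y$ and on all the $U_i$ and $J_i$. A choice that picks the true column exactly in the lists of $B\subset A^c$ contributes a term with mean $L_{A\cup B}/L_A$. The proportion of such choices is at most $N^{-|B|}$. Jensen's inequality, the subadditivity of $x^s$ and (4.1) give
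$$\mathbb E\log Z_A\le\mathbb E\log\sum_{B\subset A^c}N^{-|B|}\frac{L_{A\cup B}}{L_A}\le\frac1s\log\sum_{B\subset A^c}\gamma^{|B|}\le\frac{k\gamma}{s}.$$

Given $J_A$, the pair $(\mathbf Y,\mathcal L)$ has density $L_AZ_A$ relative to the law in which all columns are null. A mutual information is at most the mean divergence from any reference law. Since the $J_i$ are independent,
$$\sum_G \mathrm{I}(J_G;\mathbf Y,\mathcal L)\le \mathrm{I}(J_A;\mathbf Y,\mathcal L)\le nI_A+k\gamma/s.\tag{6.1}$$

**Step 2: comparison with the marginal posteriors.** Let $\bar L_i$ be the average of $L_i(\cdot)$ over the list $\mathcal L_i$. Let $\pi_i$ be the probability on $[N]$ with weights proportional to these values. As in Step 1,
$$\mathbb E\log\bar L_i\le\mathbb E\log\big(1+L_i(U_i)/N\big)\le\gamma/s.$$
Hence $\mathbb E\log[N\pi_i(J_i)]\ge nI_{\{i\}}-\gamma/s$.

Let $\Pi_G$ be the posterior law of $J_G$ given $(\mathbf Y,\mathcal L)$. Then
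$$\mathbb E\,\mathrm{KL}\Big(\Pi_G,\bigotimes_{i\in G}\pi_i\Big)=\mathrm{I}(J_G;\mathbf Y,\mathcal L)-\sum_{i\in G}\mathbb E\log[N\pi_i(J_i)].$$
By (6.1), the sum of these divergences over the $a/m$ sets $G$ is at most $n\Psi+2k\gamma/s$.

Let $U'_i$ be a column drawn from $\mathcal L_i$ according to $\pi_i$, independently over $i$. By Pinsker's inequality, replacing $U_G$ by $U'_G$ changes the law of $(\mathbf Y,\mathcal L_{G^c},U_G)$ by at most the first term of (4.2), on average over $G$.

**Step 3: the resampled columns are nearly fresh.** Condition on $(\mathbf Y,U_{[k]},\mathcal L_{G^c})$. The $U'_i$, $i\in G$, are then independent. Put $w(u)=L_i(u)+L_i(U_i)$. Since $L_i(\cdot)$ has mean one on a null column, Jensen's inequality shows that the law of $U'_i$ dominates the measure
$$\frac{N-1}{w(u)+N-2}\,L_i(u)\,\nu^{\otimes n}(du).$$
For $w>0$,
$$1-\frac{N-1}{w+N-2}\le\min(1,w/N)\le(w/N)^s.$$
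The mean total variation distance between the conditional laws of $U'_i$ and $\widetilde U_i$ is therefore at most $2\,\mathbb E(L_i(U_i)/N)^s\le2\gamma$.

Summing over $i\in G$ gives the second term of (4.2). Averaging over $A$ and its partitions concludes the proof. ∎

### 6.2. Proof of the bounds on the power

**Theorem 3.1.** Apply Lemma 8.1 with $\eta=\varepsilon/8$. We have $nI\le(1-\varepsilon)k\log(p/k)$ and $\log N\sim\log(p/k)$. So (8.1) implies that, for $p$ large,
$$\text{(4.1) holds with }\gamma=N^{-s\varepsilon/2}\text{ for every }a\le\eta k.\tag{6.2}$$
Take $m=1$ and $a=\lceil k\sqrt\gamma\rceil=o(k)$. If $a=1$, then $\Psi=0$. Otherwise $a\le2k\sqrt\gamma$, and (8.3) gives
$$n\Psi/a\le C\gamma^{1/16}\log N\to0.$$
Since $k\gamma/a\le\sqrt\gamma$, the average of the $\Delta_{\{i\}}$ tends to zero.

Fix a procedure $\widehat M$ and an index $i$. Let $\phi(\mathbf Y,u)$ be the probability that $S_i\in\widehat M$ when column $S_i$ equals $u$ and the other columns are drawn from their law given $\mathbf Y$ alone. By the definition of $\Delta_{\{i\}}$,
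$$\mathbb P(S_i\in\widehat M)\le\mathbb E\,\phi(\mathbf Y,U_i)+\Delta_{\{i\}}.\tag{6.3}$$
If $u$ is a null column, it is exchangeable with $p-k$ other null columns. Therefore, for every $\mathbf Y$,
$$\int\phi(\mathbf Y,u)\,\nu^{\otimes n}(du)\le\frac{p_0}{p-k}.\tag{6.4}$$
By the Neyman–Pearson lemma and the concavity of $\beta$, the first term in (6.3) is at most $\frac p{p-k}\beta(p_0/p)$. Averaging over $i$ gives $\mathcal P^*(p_0)\le\beta(p_0/p)+o(1)$.

Finally, split according to whether $L_1(U_1)$ exceeds $N\sqrt\gamma$. Markov's inequality and (4.1) give
$$\beta(q)\le(1+qN)\sqrt\gamma.\tag{6.5}$$
This tends to zero for $q=O(k/p)$. ∎

**Proposition 4.2.** Choose a uniform representative in each block, and draw $S$ uniformly among the representatives. They form an i.i.d. design with $p/d$ columns. The remaining columns are generated from them by a randomization that does not involve $\mathbf Y$.

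Thus (6.2), (6.3) and (6.5) hold with $N=\lfloor p/(kd)\rfloor$, and the average of the $\Delta_{\{i\}}$ still tends to zero.

Suppose now that column $S_i$ is null. Given the data and the other relevant indices, $S_i$ is uniform over the covariates outside their blocks. Hence (6.4) holds with $p-kd$ in place of $p-k$, and the same conclusion follows. ∎

**Proposition 4.3.** Work with positive coefficients, and then multiply every column by an independent random sign. Take $\eta=s=\varepsilon/16$ and $|A|\le\eta k$. By (8.4), it suffices to bound $n(I_{A\cup B}-I_A)$.

- If $|A\cup B|\le(1-\eta)k$, then
$$n(I_{A\cup B}-I_A)\le\frac{n\|\theta_B\|^2}{2\|\theta_{(A\cup B)^c}\|^2}\le\frac{K^4n|B|}{2\eta k}=o(|B|\log N).$$
- Otherwise $|B|\ge(1-2\eta)k$, and we use the bound $nI$.

In both cases (6.2) holds. By (8.5), $\Psi_A\le K^4(|A|/k)^2$ for $|A|=o(k)$. So the average of the $\Delta_{\{i\}}$ tends to zero as before.

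Given $\mathbf Y$, the column $U_i$ is Gaussian with mean $\theta_i\mathbf Y/(1+\rho^2)$ and covariance $(1-\theta_i^2/(1+\rho^2))\,\mathrm{Id}$. The mean total variation distance between this law and $\mathcal N(\mu_i\mathbf Y/\|\mathbf Y\|,\mathrm{Id})$ is $O(\sqrt n/k+k^{-1/2})=o(1)$. For the latter law with a random sign, the Neyman–Pearson test rejects for large $|Z_j|$. We conclude by (6.3) and (6.4). ∎

### 6.3. Proof of the bound on $\mathcal S^*$ in Theorem 3.2

Sure screening is decided by the relevant variables with unusually low scores. We first extend the decoupling to these rare values. We then show that any procedure misses at least a Poisson number of relevant variables.

We use the uniform prior on $S$. In the signed case, we generate unsigned data and multiply all columns by independent signs at the end.

Note that $\mu^2\le2(1-\varepsilon)\log(p/k)$. At $p_0=\lceil k\log^2k\rceil$ we have $t^2\sim2\log(p/k)$, so $t\ge\mu$ and $\lambda^*\to\infty$. By monotonicity in $p_0$, we may assume that $p_0\ge k\log^2k$.

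After passing to subsequences, it suffices to prove the following. If $\lambda>0$ is fixed and $\liminf\lambda^*>\lambda$, then $\limsup\mathbb P(S\subset\widehat M)\le e^{-\lambda}$.

**Step 1: conditioning on the response.** Put $\mathbf e=\mathbf Y/\|\mathbf Y\|$ and $\hat\mu=h\|\mathbf Y\|/\sqrt{k(1+\rho^2)}$. Given $\mathbf Y$,
$$U_i=\hat\mu\,\mathbf e+\xi_i,\tag{6.6}$$
where the rows of $(\xi_1,\dots,\xi_k)$ are i.i.d. $\mathcal N(0,\mathrm{Id}-h^2\mathbf 1\mathbf 1^T/k)$. Also $\hat\mu-\mu=O_{\mathbb P}(k^{-1/2})$.

Let $b=\lceil k^{c_0}\rceil$ and $G=[b]$. Apply Theorem 4.1 with sets of size $b$ and with $a=b\lceil k\sqrt\gamma/b\rceil$, where $\gamma\le p^{-c}$ is given by (6.2). By (8.5),
$$\frac ba\,n\Psi\le b\,(\sqrt\gamma+b/k)\log p.$$
Recall that $\log p\le k^{1/(1+\varepsilon)}$. For a small enough $c_0>0$, we obtain
$$\Delta_G=O(k^{-c}),\qquad nh^4b^2/k^2=O(k^{-c}).\tag{6.7}$$

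Given $(\mathbf Y,U_G)$, the law $\Gamma_R$ of $\mathcal L_{G^c}$ depends on $U_G$ only through $R=\sum_{i\in G}U_i$. Let $\Gamma$ be the law of $\mathcal L_{G^c}$ given $\mathbf Y$ alone. The triangle inequality gives $\mathbb E\,\mathrm{TV}(\Gamma_R,\Gamma)\le2\Delta_G$. Outside an event of probability $o(1)$, the response therefore satisfies
$$\mathbb E[\mathrm{TV}(\Gamma_R,\Gamma)\mid\mathbf Y]\le k^{-c},\qquad|\hat\mu-\mu|\le k^{-1/4}.\tag{6.8}$$
We fix such a $\mathbf Y$. Everything below is conditional on it, and all estimates are uniform in it.

**Step 2: decoupling at rare scores.** Fix an integer $m\ge0$ and numbers $z_1,\dots,z_m$ with $|z_i-\hat\mu|\le\log k$. Condition on $\langle U_i,\mathbf e\rangle=z_i$ for $i\le m$. We claim that the law of $(U_G,\mathcal L_{G^c})$ is within $O(k^{-c})$ of the product law under which:

- $U_i\sim\mathcal N(z_i\mathbf e,\mathrm{Id}-\mathbf e\mathbf e^T)$ for $i\le m$;
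- $U_i\sim\mathcal N(\hat\mu\mathbf e,\mathrm{Id})$ for $m<i\le b$;
- $\mathcal L_{G^c}\sim\Gamma$.

By (6.6), the other $b-m$ components along $\mathbf e$ have means $\hat\mu+O(\log k/k)$ and covariance $\mathrm{Id}-O(1/k)\mathbf 1\mathbf 1^T$. The components orthogonal to $\mathbf e$ are unaffected by the conditioning. The Kullback divergence of the law of $U_G$ from the stated product is thus
$$O\big((b\log^2k+b^2+nh^4b^2)/k^2\big)=O(k^{-c}).$$

Under the product law, $R$ is Gaussian with mean $(b\hat\mu+O(\log k))\mathbf e$ and covariance $b\,\mathrm{Id}-m\mathbf e\mathbf e^T$. Its law is within $O(\log k/\sqrt b)$ of $\mathcal N(b\hat\mu\mathbf e,b\,\mathrm{Id})$. The same holds for $m=0$. So conditioning on $z$ changes the law of $R$ by only $O(k^{-c})$.

The first bound in (6.8) therefore survives the conditioning, and the claim follows.

**Step 3: marking the relevant variables.** Let $\ell$ be the likelihood ratio of $\tau(\hat\mu+\zeta)$ to $\tau(\zeta)$. It equals $e^{\hat\mu x-\hat\mu^2/2}$ or $e^{-\hat\mu^2/2}\cosh(\hat\mu x)$, and it is increasing on the range of $\tau$.

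Let $\hat\lambda=k\,\mathbb P(\tau(\hat\mu+\zeta)\le t)$. By (6.8), the densities of $\hat\mu+\zeta$ and $\mu+\zeta$ have ratio $1+o(1)$ on $[\mu-\log k,\mu+\log k]$. Hence $\hat\lambda=(1+o(1))\lambda^*\ge\lambda$ for large $p$. Define
$$\omega(x)=\frac{\lambda}{\hat\lambda}\min\Big(1,\frac{\ell(t)}{\ell(x)}\Big),\qquad w_j=\frac kp\,\omega(T_j)\ell(T_j),\qquad \bar w=\frac{\lambda k}{\hat\lambda p}\,\ell(t).$$
Then $w_j\le\bar w$, and
$$\kappa:=k\,\mathbb E\,\omega(\tau(\hat\mu+\zeta))=\lambda+p_0\bar w.\tag{6.9}$$

We check that $\kappa=O(\sqrt{\log k})$. Since $p_0\le p/2$, we have $t\ge0$ and
$$\ell(t)\,p_0/p\le e^{-(\hat\mu-t)^2/2}.$$
Moreover
$$\tfrac23k\,\bar\Phi(\hat\mu-t)\le\hat\lambda\le k\,\bar\Phi(\hat\mu-t).\tag{6.10}$$
In the signed case, this uses the log-concavity of $\Phi$, which gives $\Phi(-t-\hat\mu)/\Phi(t-\hat\mu)\le\Phi(-t)/\Phi(t)\le1/3$. The upper bound in (6.10) forces $\hat\mu-t\le C\sqrt{\log k}$. The lower bound and the inequality $e^{-x^2/2}\le C(1+x_+)\bar\Phi(x)$ now give the bound on $\kappa$.

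Let $\mathbb Q_m$ be the product law of Step 2, with $U_1,\dots,U_m$ replaced by null columns, followed by the shuffling and the signs. For any function $F\in[0,1]$ of the data and of $S_1,\dots,S_m$,
$$k^m\,\mathbb E\Big[F\prod_{i\le m}\omega(T_{S_i})\Big]=p^m\,\mathbb E_{\mathbb Q_m}\Big[F\prod_{i\le m}w_{S_i}\Big]+o(1).\tag{6.11}$$
To see this, integrate Step 2 over $z$. On the box $|z_i-\hat\mu|\le\log k$, the density of $z$ is $1+O(\log^2k/k)$ times that of $m$ independent $\mathcal N(\hat\mu,1)$ variables. The complement of the box has probability $o(k^{-m})$ under both laws. The total error is therefore $O(\kappa^mk^{-c})+o(1)=o(1)$.

**Step 4: the Poisson limit.** Order $\widehat M^c$ by index. Let $D$ be its longest initial segment with $\sum_{j\in D}w_j\le\lambda$.

Under $\mathbb Q_m$, let $\mathcal N_0$ be the set of the $p-k+m$ null columns. The sum $\sum_{j\in\mathcal N_0}w_j$ has mean $\kappa-o(1)$ and variance at most $\kappa\bar w\le\kappa^2/p_0=o(1)$. The set $\widehat M$ has weight at most $p_0\bar w$. By (6.9), $\widehat M^c$ has weight at least $\lambda-o_{\mathbb P}(1)$.

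The columns outside $\mathcal N_0$ have total weight at most $k\bar w\le k\kappa/p_0=o(1)$. Hence the weight of $D\cap\mathcal N_0$ is at most $\lambda$ and tends to $\lambda$ in $\mathbb Q_m$-probability.

Return to the true model. Mark each relevant variable $S_i$ independently with probability $\omega(T_{S_i})$, and let $V$ count the marked variables in $D$. Under $\mathbb Q_m$, given the data and $\mathcal N_0$, the tuple $(S_1,\dots,S_m)$ is uniform among tuples of distinct elements of $\mathcal N_0$. Taking $F=\mathbf 1\{S_1,\dots,S_m\in D\}$ in (6.11) yields
$$\mathbb E[V(V-1)\cdots(V-m+1)]=\mathbb E_{\mathbb Q_m}\sum_{\substack{j_1,\dots,j_m\in D\cap\mathcal N_0\\ \text{distinct}}}w_{j_1}\cdots w_{j_m}+o(1)\longrightarrow\lambda^m.$$
This holds for every fixed $m$, so $V$ converges in law to a Poisson variable with mean $\lambda$. Since $S\subset\widehat M$ implies $V=0$, the result follows. ∎

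## 7. Procedures attaining the bounds

### 7.1. Marginal screening: power

We treat Theorem 3.1 ($d=1$) and Proposition 4.2 together. If $p_0\le kd\,\gamma^{-1/4}$, then $\beta(p_0/p)\to0$ by (6.5), and there is nothing to prove.

Otherwise $p_0/(kd)\to\infty$. Fix $\eta>0$ and count the p-values below $(1-\eta)p_0/p$. The relevant blocks contribute at most $kd$. The contribution of the other blocks has mean at most $(1-\eta)p_0$ and variance at most $dp_0$. So the count is at most $p_0$ with probability tending to one, and all these variables are kept.

The power is thus at least
$$\beta((1-\eta)p_0/p)-o(1)\ge(1-\eta)\beta(p_0/p)-o(1).$$
It remains to let $\eta\to0$. Proposition 4.3 follows in the same way, with the p-values $2\bar\Phi(|Z_j|)$ and the Gaussian approximation of Section 6.2. ∎

### 7.2. SIS: sure screening

As in Section 6.3, we may assume that $p_0\ge k\log^2k$. Put $\delta=(\log k)^{-3/2}$.

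The null scores are i.i.d., and their hazard rate is bounded below on $[0,\infty)$. The number of scores above $t+\delta$ is therefore at most $k$ plus a binomial variable with mean at most $(1-c\delta)p_0$. Since $\delta p_0\gg k+\sqrt{p_0}$, SIS keeps all these variables with probability tending to one.

By (6.6), the components $\langle U_i,\mathbf e\rangle$ can be written as $\mu+\zeta_i+r$. Here the $\zeta_i$ are i.i.d. standard normal, and $r=O_{\mathbb P}(k^{-1/2})$ does not depend on $i$. SIS thus succeeds with probability at least
$$\mathbb P(\tau(\mu+\zeta)>t+2\delta)^k-o(1).$$
Since $\delta\log k\to0$, comparing Gaussian densities as in Step 3 and using (6.10) gives
$$k\,\mathbb P(\tau(\mu+\zeta)\le t+2\delta)=(1+o(1))\lambda^*+o(1).$$
The success probability is therefore at least $e^{-\lambda^*}-o(1)$. ∎

### 7.3. Maximum likelihood above the threshold

**Part 2 of Theorem 3.1.** Let $\widehat M$ maximize the likelihood over sets of size $k$. Fix $\alpha\in(0,1)$, and choose $\eta>0$ with $(1+\varepsilon)(1-3\eta/\alpha)\ge1+\varepsilon/2$.

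We have $nI/k\to\infty$. By (8.2), and by (8.1) with a union bound over $2^k$ sets, the following holds with probability tending to one:
$$\log L_{[k]}\ge(1-\eta)nI,\qquad\log L_B\le nI(|B|/k+2\eta)\ \text{ for all }B\subset[k].$$
Consider a competing set with $j\ge\alpha k$ null columns, whose other columns are $U_B$. Its likelihood ratio has conditional mean $L_B$. On the event above, it is at least $L_{[k]}$ with probability at most
$$e^{-nI(j/k-3\eta)}\le(p/k)^{-(1+\varepsilon/2)j}.$$
There are at most $2^k(ep/j)^j\le e^{2k}(p/k)^j$ such sets. Summing over $j$ shows that $|\widehat M\cap S|\ge(1-\alpha)k$ with probability tending to one. ∎

**Part 2 of Theorem 3.2.** We maximize the likelihood over supports and, in the signed case, over signs. A competitor that misses $j$ signed coordinates is at squared distance at least $2j\rho^2/k$ from the true vector. By the Bhattacharyya bound, it is preferred with probability at most $(1+j\rho^2/(2k))^{-n/2}$.

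Fix $\eta\in(0,1]$ and let $j\le\eta k$. By concavity of the logarithm and since $\rho\to\infty$,
$$\frac n2\log\Big(1+\frac{j\rho^2}{2k}\Big)\ge\frac{jn}{2\eta k}\log\Big(1+\frac{\eta\rho^2}{2}\Big)\ge\Big(1+\frac\varepsilon2\Big)\frac j\eta\log\frac pk.$$
There are at most $\binom kj\binom{2p}j$ competitors.

- For $j\le\varepsilon k/3$, this number is at most $(2p^2)^j$. Taking $\eta=\varepsilon/3$ bounds each probability by $p^{-3j}$.
- For larger $j$, it is at most $(Cp/k)^j$, and we take $\eta=1$.

Both sums tend to zero. ∎

## 8. Information inequalities

**Lemma 8.1.** *Consider (L) or (F). There is a constant $C$, and for every $\eta\in(0,1)$ a number $s\in(0,1]$ depending only on $\eta$ and $m_0$, with the following properties. For all disjoint $A,B\subset[k]$ with $|A|\le k/2$,*
$$\log\mathbb E(L_{A\cup B}/L_A)^s\le s(1+\eta)\,nI\,\frac{|B|}{k-|A|},\tag{8.1}$$
$$\mathrm{Var}(\log L_{[k]})\le CnI,\tag{8.2}$$
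$$\Psi_A\le CI\,(|A|/k)^{9/8}.\tag{8.3}$$

**Proof for (L).** We first allow arbitrary coefficients $\theta$ with $\|\theta\|=\rho$. Define $x$ by $I_{A\cup B}-I_A=-\frac12\log(1-x)$.

For one observation, $\log(f_{A\cup B}/f_A)$ equals $I_{A\cup B}-I_A+(r_0^2-r_1^2)/2$. Here $r_0$ and $r_1$ are standardized residuals with correlation $\sqrt{1-x}$. The random term has the law of $\sqrt x\,\zeta_1\zeta_2$, with $\zeta_1,\zeta_2$ independent standard normal. Its Laplace transform at $s$ is $(1-s^2x)^{-1/2}\le(1-x)^{-s^2/2}$. Hence
$$\log\mathbb E(L_{A\cup B}/L_A)^s\le s(1+s)\,n\,(I_{A\cup B}-I_A).\tag{8.4}$$
For equal coefficients, $I_A=-\frac12\log(1-h^2|A|/k)$ is convex in $|A|$. This gives (8.1) with $s=\eta$. The variance in (8.2) equals $nh^2\le2nI$.

Finally, let $x_A=\|\theta_A\|^2/(1+\rho^2)$. If $x_A\le1/2$, then
$$\Psi_A\le\tfrac12[-\log(1-x_A)-x_A]\le x_A^2/2.\tag{8.5}$$
For equal coefficients this is at most $I(|A|/k)^2$. ∎

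**Proof for (F).** Let $\chi(x)$ be $x\log x$, or $x^{1+s}$ with $s\in(0,1]$. The functional $g\mapsto\mathbb E\chi(g)-\chi(\mathbb Eg)$ is convex on bounded non-negative random variables. This is classical for $x\log x$, and it is proved in [7] for the powers.

Let $g\ge0$ be a bounded symmetric function of $k'$ i.i.d. variables. Write $g_B$ for its conditional expectation given the variables in $B$. The increment $\mathbb E\chi(g_{[j+1]})-\mathbb E\chi(g_{[j]})$ is the mean of the functional above, taken in variable $j+1$. By Jensen's inequality and symmetry, it is nondecreasing in $j$. Therefore
$$\mathbb E\chi(g_B)-\chi(\mathbb Eg)\le\frac{|B|}{k'}\,[\mathbb E\chi(g)-\chi(\mathbb Eg)].\tag{8.6}$$

Apply this with $\chi(x)=x^{1+s}$ and $g=f(y\mid\cdot)$, holding $y$ and the covariates in $A$ fixed. Multiply by $f_A^{-s}$, sum over $y$, and average. With $W=\log(f/f_A)$, we get for one observation
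$$\mathbb E(f_{A\cup B}/f_A)^s\le1+\frac{|B|}{k-|A|}\,(\mathbb Ee^{sW}-1).$$
We have $\mathbb EW\le I$ and $\mathbb Ee^{-W}\le1$. Since $f\le1$, we also have $\mathbb Ee^W\le m_0$. The inequality $e^{sx}\le1+sx+s^2e^{|x|}$ then gives
$$\mathbb Ee^{sW}\le1+sI+s^2(m_0+1).$$
This proves (8.1) with $s=\eta/(m_0(m_0+1))$. The bound $\mathbb EW^2\le2(m_0+1)$ proves (8.2).

For (8.3), put $r=|A|/k$ and $\psi(x)=x\log x-x+1$. Fix $y$ with $q=f_\emptyset(y)>0$. Let $g=f(y\mid\cdot)/q$ and $g^*=\prod_{i\in A}g_{\{i\}}$. Then $\mathbb Eg=1$ and $g\le1/q$, so $\mathrm{Var}(g)\le1/q$. The contribution of $y$ to $\Psi_A$ is
$$q\,[\mathbb E\psi(g_A)-\mathbb E\psi(g^*)].$$

*Case 1: $q\le r^{1/4}$.* By (8.6), the contribution is at most $rq\log(1/q)\le r\sqrt q\le r^{9/8}$.

*Case 2: $q>r^{1/4}$.* Put $x=r/q\le1$, and consider the Hoeffding decomposition of $g$. By symmetry, the part of degree $j$ of $g_A$ has squared norm at most $r^j$ times that of $g$. Hence $\|g_A-1\|_2^2\le x$, and the part of $g_A$ of degree at least two has norm at most $x$.

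The function $g^*$ has the same parts of degree zero and one as $g_A$. Its remaining part has squared norm at most $e^x-1-x\le x^2$. Thus
$$\|g^*-1\|_2^2\le2x,\qquad\|g_A-g^*\|_2\le2x.$$
Since $\psi'=\log$ and $|\int_1^u\log^2|\le C|u-1|^3$ for $u\ge0$, the Cauchy–Schwarz inequality gives
$$|\psi(u)-\psi(v)|\le C|u-v|^{1/2}(|u-1|+|v-1|)^{3/2}.$$
By Hölder's inequality, the contribution of $y$ is at most $Cq\,x^{5/4}=Cq^{-1/4}r^{5/4}\le Cr^{9/8}$.

Summing over $y$ and using $I\ge1/m_0$ proves (8.3). ∎
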